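# Independent Sampling Is Necessary for the $O(1/T)$ Rate of Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate descent (CD) is a standard solver in machine learning. When blocks are drawn independently, its error on a smooth convex function after $T$ updates is $O(R^2/T)$, where $R$ is the initial distance to a minimizer. Implementations usually prefer dependent orders, notably random reshuffling, which is widely believed to be at least as fast. In this paper, we show that this guarantee characterizes independence. It fails for every stationary ergodic sampling scheme that is not i.i.d., at every constant step size, even on functions whose Hessian is constant up to a factor $1\pm\varepsilon$. For schemes generated by a finite Markov chain, the loss is polynomial in $T$. For reshuffling with step size $\gamma$ on $\beta$-smooth functions, the dimension-free worst-case error after $K$ epochs is $K^{-1+\Theta(\gamma^2\beta^2)}$, already with scalar coordinates. Consequently, there are unconstrained smooth convex problems in dimension $p$ on which reshuffling needs $e^{\Omega(p)}$ times more updates than independent sampling to reach a given accuracy.

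## 1 Introduction

Many models are fitted by updating a few parameters at a time (Hsieh et al., 2008; Friedman et al., 2010). We consider the problem

$$
w^*\in\operatorname*{arg\,min}_{w=(w_1,\dots,w_p)\in(\mathbb R^d)^p} f(w), \tag{1}
$$

where $f$ is convex and $\beta$-smooth. At each iteration, coordinate descent (CD) selects one of the $p$ blocks and takes a gradient step of size $\gamma\le 1/\beta$ on it. If the blocks are drawn independently and uniformly, then after $K$ epochs of $p$ updates,

$$
\mathbb E f(w^{pK})-f(w^*)\le \frac{\|w^0-w^*\|^2}{\gamma K}. \tag{2}
$$

Like the guarantee of gradient descent, (2) depends on the problem only through the distance to a good predictor. This matters in learning, where curvature can be arbitrarily weak and sublevel sets arbitrarily large.

In practice, the blocks are often reshuffled at each epoch, swept in a fixed order, or visited by a random walk. Whether reshuffling inherits the guarantees of independent sampling is a long-standing question (Wright, 2015; Sun and Ye, 2021). The evidence on quadratics is favorable (Lee and Wright, 2019a; Gürbüzbalaban et al., 2020; Kim et al., 2025). For general convex functions, however, the classical bounds for dependent orders replace the initial distance with the radius of a sublevel set (Beck and Tetruashvili, 2013).

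In this paper, we determine which stationary ergodic schemes satisfy a bound of the form (2): only the independent ones do. Under any other scheme, the speed of CD along a flat direction depends on the curvature in the other directions. A function can use this dependence to deflect the iterates by a small angle. We show how to accumulate these deflections so that the iterates move arbitrarily far from the minimizer.

Our contributions are the following:

1. We prove that a stationary ergodic scheme has an $O(1/T)$ rate in the initial distance, uniformly in the block dimension, if and only if it is i.i.d. Every other finite-state scheme loses a power of $T$.
2. We show that reshuffling loses $\Theta(\gamma^2\beta^2)$ in the exponent, by proving an upper and a lower bound.
3. We construct smooth convex functions on $\mathbb R^p$ on which reshuffled CD is slower than independent CD by a factor $e^{\Omega(p)}$.

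Section 2 fixes notation. Section 3 gives upper bounds and Section 4 gives lower bounds. We discuss earlier work in Section 5 and open questions in Section 6. Complete proofs are in the appendices.

## 2 Preliminaries

**Norms.** We write $\|\cdot\|$ for the Euclidean norm, and $\|y\|_A^2=\langle Ay,y\rangle$ for a positive semidefinite matrix $A$.

**Regularity assumptions.** A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. It is *$\varepsilon$-nearly quadratic* if some fixed matrix $H\succeq0$ satisfies $(1-\varepsilon)H\preceq\nabla^2f(w)\preceq(1+\varepsilon)H$ for all $w$. We write $f^*=f(w^*)$, and $\nabla_jf$ for the gradient with respect to block $j$.

**Coordinate descent.** Given indices $j_0,j_1,\dots$ in $[p]$, CD sets

$$
w^{t+1}_{j_t}=w^t_{j_t}-\gamma\nabla_{j_t}f(w^t)
$$

and leaves the other blocks unchanged. Throughout, $p\ge2$ and $\rho=\gamma\beta\in(0,1]$. Each update decreases $f$ by at least $\frac\gamma2\|\nabla_{j_t}f(w^t)\|^2$, so the last iterate is also the best one. The case $d=1$ is that of *scalar coordinates*.

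**Sampling schemes.** The indices are generated without looking at $f$.

**Definition 2.1.** A *scheme* is a stationary ergodic process $(j_t)_{t\in\mathbb Z}$ on $[p]$ with $\pi_j=\Pr[j_0=j]>0$ for all $j$. It is *independent* if the $j_t$ are i.i.d. It is *finite-state* if $j_t$ is a function of the state $X_t$ of a stationary irreducible Markov chain on a finite set. The chain may be periodic.

*Random reshuffling* visits the blocks in a fresh uniformly random order at each epoch. It is finite-state, with the current permutation and the position in it as the state. Cyclic orders, back-and-forth sweeps and random walks on connected graphs are also finite-state. Starting at the beginning of an epoch, or at a given vertex, amounts to conditioning the scheme on an event of positive probability. Our lower bounds allow this.

## 3 Convergence Guarantees

### 3.1 Independent Sampling

We first recall the known guarantee (Nesterov, 2012; Lu and Xiao, 2015; Lee and Wright, 2019b). A short proof is included in Appendix A.

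**Theorem 3.1.** *Let $f$ be convex and $\beta$-smooth, with a minimizer $w^*$. For an independent scheme,*

$$
\mathbb E f(w^T)-f^*\le\frac{\|w^0-w^*\|^2}{\gamma T\min_j\pi_j}.
$$

### 3.2 Random Reshuffling

For reshuffling, the same approach loses a power of the number of epochs.

**Theorem 3.2.** *Let $f$ be convex and $\beta$-smooth, with a minimizer $w^*$. For all $p$ and $d$, after $K\ge1$ epochs of random reshuffling,*

$$
\mathbb E f(w^{pK})-f^*\le (eK)^{25\rho^2}\,\frac{\|w^0-w^*\|^2}{\gamma K}.
$$

*Sketch of Proof.* (Complete proof in Appendix A.) An epoch is a gradient step with an error. In mean square, the error is at most $5\rho$ times the step, whatever the value of $p$. We insert this estimate in a recursion on the distance to $w^*$. Because the error is biased, it multiplies the Lyapunov function by at most $1+25\rho^2/k$ at epoch $k$. ∎

## 4 Lower Bounds

### 4.1 General Sampling Schemes

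Our main result shows that every dependent scheme suffers a loss.

**Theorem 4.1.** *Fix a scheme that is not independent, possibly conditioned on an event of positive probability. Fix $\beta>0$, $\gamma\in(0,1/\beta]$ and $\varepsilon\in(0,1/2]$. There is a sequence $\Lambda_T\to\infty$ with the following property.*

*For every large $T$, there are a dimension $d=O(\log T)$, a convex, $\beta$-smooth, $\varepsilon$-nearly quadratic $C^\infty$ function $f$ on $(\mathbb R^d)^p$, a minimizer $w^*$, and a point $w^0$ with $\|w^0-w^*\|=1$, such that*

$$
f(w^T)-f^*\ge\frac{\Lambda_T}{\gamma T}
$$

*with probability $1-o(1)$. If the scheme is finite-state, one can take $\Lambda_T=T^\alpha$ for some $\alpha>0$.*

*Sketch of Proof.* (Complete proof in Appendices B and C.) Take two scalar blocks and

$$
f=\tfrac\lambda2(w_1+w_2)^2+x(w_1-w_2),\qquad \gamma=1 .
$$

Under uniform independent sampling, $w_1-w_2$ decreases at average speed $x$, whatever the value of $\lambda$. Under reshuffling, the speed is $(1+\lambda/2)x$. We prove that for every dependent scheme, some small change of the curved term changes this speed.

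We then combine many such cells and let their curvature vary slowly with the position. The averaged dynamics becomes the gradient flow of a quadratic, plus a perturbation of small relative size $\theta$ that we can design.

On a quadratic with $N$ well-separated eigenvalues, gradient flow can follow a path of order $\sqrt N$ times longer than its displacement. We use the perturbation to convert this path length into a displacement along $N$ flatter directions. When $\theta\sqrt N$ is a suitable constant, the distance to the minimizer doubles, and the argument can be repeated. ∎

Together with Theorem 3.1, this gives a characterization.

**Corollary 4.2.** *Fix a scheme, $\beta>0$ and $\gamma\in(0,1/\beta]$. The following are equivalent.*

1. *There is $C<\infty$ such that $\mathbb Ef(w^T)-f^*\le C\|w^0-w^*\|^2/T$ for all $T$, $d$ and $w^0$, and all convex $\beta$-smooth $f$ with a minimizer $w^*$.*
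2. *The scheme is independent.*

### 4.2 Random Reshuffling with Scalar Coordinates

Theorem 4.1 fixes the number of blocks and lets their dimension grow. For reshuffling, the construction also works with scalar coordinates, and the exponent matches Theorem 3.2 up to a universal factor.

**Theorem 4.3.** *There is a universal constant $\alpha_0>0$ such that the following holds for all $\rho\in(0,1]$, all $K\ge K_0(\rho)$ and all $p\ge\log K$. There are a convex $\beta$-smooth $C^\infty$ function on $\mathbb R^p$, a minimizer $w^*$, and a point $w^0$ with $\|w^0-w^*\|=1$, such that random reshuffling of the $p$ coordinates satisfies*

$$
f(w^{pK})-f^*\ge\frac{K^{\alpha_0\rho^2}}{\gamma K}
$$

*with probability at least $3/4$.*

### 4.3 Comparison with Independent Sampling

| Scheme | Upper bound | Lower bound |
|---|---|---|
| Independent | $T^{-1}$ | |
| Reshuffling, $K$ epochs (this paper) | $K^{-1+25\rho^2}$ | $K^{-1+\alpha_0\rho^2}$ |
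| Any dependent finite-state scheme (this paper) | | $T^{-1+\alpha}$ |
| Any dependent scheme (this paper) | | $\Lambda_T/T$, with $\Lambda_T\to\infty$ |

*Table 1: Worst-case error at initial distance one, up to constant factors.*

The separation holds on a single instance. Take $\gamma=1/\beta$, $p$ large, $K=\lfloor e^p\rfloor$, and the function of Theorem 4.3. Set the target accuracy to $\beta K^{\alpha_0-1}/2$. By Theorem 3.1, independent sampling reaches it in expectation within $\lceil2K^{1-\alpha_0}\rceil$ epochs. Reshuffling, with the same starting point and step size, has not reached it after $K$ epochs. The ratio is $e^{\Omega(p)}$.

**Remark 4.4.** Our results do not conflict with bounds stated in terms of a condition number or a sublevel-set radius, since neither stays bounded on our instances as the horizon grows. They show that these quantities cannot be replaced with the initial distance.

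## 5 Related Work

**Independent sampling.** The recursion on the distance to a minimizer behind Theorem 3.1 is due to Nesterov (2012) and Lu and Xiao (2015). Lee and Wright (2019b) treat nonuniform probabilities. Mangold et al. (2022) run this recursion with perturbed gradients, under unbiased noise. The proof of Theorem 3.2 uses it in perturbed form with a biased error.

**Random reshuffling.** Lee and Wright (2019a), Gürbüzbalaban et al. (2020), Sun, Luo and Ye (2020) and Kim et al. (2025) obtain favorable results for reshuffled CD on quadratics. A recent preprint (arXiv:2612.09654) also studies its complexity; we have not compared its statements with ours in detail. For stochastic gradient methods, Recht and Ré (2012) conjectured a matrix inequality favoring sampling without replacement, which Lai and Lim (2020) and De Sa (2020) disproved. We know of no earlier example in which reshuffling worsens the exponent in (2).

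**Other dependent orders.** Sun, Sun, Xu and Yin (2020) analyze CD along a Markov chain. For the cyclic order, Saha and Tewari (2013) obtain an initial-distance bound under an isotonicity assumption, and Song and Diakonikolas (2023) obtain one by adding extrapolation. Sun and Ye (2021) prove a gap of order $p^2$ between cyclic and independent CD on quadratics. Kamri et al. (2025) study the initial-distance setting for cyclic CD numerically, and prove a lower bound of order $1/K$. Bolte and Pauwels (2022) construct smooth convex functions on which block minimization fails to converge.

**Techniques.** The long paths of gradient flow on quadratics with geometrically spaced eigenvalues were studied by Gupta et al. (2021). Slow convergence caused by growing iterates is familiar from matching pursuit (Livshitz and Temlyakov, 2003). We also use standard ideas from averaging (Kushner and Yin, 2003) and from contracting random recursions (Diaconis and Freedman, 1999).

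## 6 Conclusion and Discussion

Among stationary ergodic schemes, only independent sampling gives constant-step CD the guarantee of gradient descent. For reshuffling, the exponent degrades quadratically in the step size.

Our instances depend on the horizon, and our exponents $\alpha$ and $\alpha_0$ are very small. The results therefore limit what can be proved about dependent orders, but do not predict their behavior on typical data. We leave open the exact exponent for reshuffling. In particular, Theorem 3.2 implies convergence only when $\rho<1/5$. For schemes that are not finite-state, we proved an unbounded loss, and we do not know whether it is always polynomial.

---

In all appendices, we replace $f$ with $\gamma f$. The step size is then $1$, and $f$ is $\rho$-smooth.

## A Proof of Upper Bounds

### A.1 Proof of Theorem 3.1

Let $\pi_{\min}=\min_j\pi_j$ and

$$
\mathcal L(w)=\sum_j\frac{\|w_j-w_j^*\|^2}{2\pi_j}+\frac{f(w)-f^*}{\pi_{\min}} .
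$$

Given $w^t=w$, the expected change of the first term is $-\langle\nabla f(w),w-w^*\rangle+\frac12\|\nabla f(w)\|^2$. That of the second term is at most $-\frac12\|\nabla f(w)\|^2$. By convexity,

$$
\mathbb E\mathcal L(w^{t+1})\le\mathbb E\mathcal L(w^t)-\mathbb E[f(w^t)-f^*].
$$

Sum over $t<T$. The result follows since $f(w^t)$ is nonincreasing and $\mathcal L(w^0)\le\|w^0-w^*\|^2/\pi_{\min}$. ∎

### A.2 Proof of Theorem 3.2

**Lemma A.1.** *Let an epoch of reshuffling move a fixed point $w$ to $w-\Delta$. Then*

$$
\mathbb E\|\Delta-\nabla f(w)\|^2\le25\rho^2\,\mathbb E\|\Delta\|^2 .
$$

*Proof.* Number the steps $t=0,\dots,p-1$, so that $p-t$ blocks remain before step $t$. Let $I_n=\{t:2^n\le p-t<2^{n+1}\}$. These segments are visited in decreasing order of $n$, and $|I_n|\le2^n$. Put $x_n^2=\mathbb E\sum_{t\in I_n}\|\Delta_{j_t}\|^2$.

For $t\in I_n$, block $j_t$ of $\Delta-\nabla f(w)$ is block $j_t$ of

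$$
\nabla f(w^t)-\nabla f(w)=\sum_{k\ge n}\delta_{k,t},
$$

where $\delta_{k,t}$ is the change of the gradient over the steps of $I_k$ that precede $t$. Smoothness gives $\mathbb E\|\delta_{k,t}\|^2\le\rho^2x_k^2$.

The vector $\delta_{k,t}$ is determined at a time when at least $2^{k-1}$ blocks remain. Given the history at that time, $j_t$ is uniform among them. Hence

$$
\mathbb E\|(\delta_{k,t})_{j_t}\|^2\le2^{1-k}\rho^2x_k^2 .
$$

By Minkowski's inequality,

$$
\Big(\mathbb E\sum_{t\in I_n}\|(\Delta-\nabla f(w))_{j_t}\|^2\Big)^{1/2}\le\sqrt2\,\rho\sum_{k\ge n}2^{(n-k)/2}x_k .
$$

Take the $\ell_2$ norm over $n$. Young's convolution inequality concludes the proof, because $\sqrt2/(1-2^{-1/2})<5$. ∎

Let $R_k=\|w^{pk}-w^*\|$ and $\phi_k=f(w^{pk})-f^*$. Condition on $w^{pk}$, and let $X=\mathbb E\|\Delta\|^2$ for the next epoch. Descent gives $X\le2(\phi_k-\mathbb E\phi_{k+1})$. Convexity and Lemma A.1 give

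$$
\mathbb ER_{k+1}^2\le R_k^2-2\phi_k+10\rho R_k\sqrt X+X\le\Big(1+\frac{25\rho^2}{k+1}\Big)R_k^2-2\phi_k+(k+2)X .
$$

Therefore $\mathcal L_k=\mathbb E[R_k^2+2(k+1)\phi_k]$ satisfies $\mathcal L_{k+1}\le\big(1+\frac{25\rho^2}{k+1}\big)\mathcal L_k$. Since $\mathcal L_0\le2R_0^2$, we obtain $\mathcal L_K\le2R_0^2(eK)^{25\rho^2}$, which proves the theorem. ∎

## B Lemmas on a Single Cell

Fix a scheme and distinct numbers $c_1,\dots,c_p\in[-1,1]$, and set $\xi_t=c_{j_t}$. Let $\lambda\in(0,1/2]$, and let $\Phi\in C_c^\infty(\mathbb R)$ satisfy $|\Phi|,|\Phi'|,|\Phi''|\le1$. For $x\in\mathbb R$ and $|u|\le\lambda/2$, consider the recursion

$$
\zeta_{t+1}=\zeta_t-v_t,\qquad v_t=\lambda\zeta_t+u\Phi'(\zeta_t)+\xi_tx. \tag{3}
$$

Each step is a contraction with ratio $1-\lambda/2$. Hence (3) has a unique bounded solution $(\zeta_t(x,u))_{t\in\mathbb Z}$. It is a fixed function of the shifted past $(\xi_{t-k})_{k\ge1}$, so it is stationary.

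By the implicit function theorem in $\ell^\infty(\mathbb Z)$, this solution is $C^\infty$ in $(x,u)$. On compact sets, each of its derivatives is bounded by a deterministic constant. The *drift*

$$
D(x,u)=\mathbb E[\xi_0v_0(x,u)]
$$

is therefore $C^\infty$.

### B.1 Dependence Makes the Drift Adjustable

**Lemma B.1.** *Suppose that the scheme is not independent, and let $\lambda_0\in(0,1/2]$. One can choose $c$, $\lambda\le\lambda_0$ and $\Phi$ so that the following holds. There are $m\in(0,2]$, $r_0>0$ and a $C^\infty$ function $U:[\frac12,3]\times[-r_0,r_0]\to[-\frac\lambda2,\frac\lambda2]$ with*

$$
D(x,0)=mx,\qquad U(x,0)=0,\qquad D(x,U(x,r))=mx-r .
$$

*Proof.* **Choice of $c$.** Let $\mathcal F_t=\sigma(j_k:k<t)$ and $M_t=\mathbb E[\xi_t\mid\mathcal F_t]$. Since the scheme is not independent, the conditional law of $j_0$ given $\mathcal F_0$ is not almost surely constant. The vectors $c$ for which $M_0$ is almost surely constant thus form a proper subspace of $\mathbb R^p$. We choose $c$ outside this subspace, with distinct entries.

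**Choice of $\lambda$.** Define

$$
Z^-=\sum_{k\ge1}(1-\lambda)^{k-1}\xi_{-k},\qquad Z^+=\xi_0-\lambda\sum_{k\ge1}(1-\lambda)^{k-1}\xi_k .
$$

We claim that $\mathbb E[(Z^-)^\nu Z^+]\ne0$ for some integer $\nu\ge0$ and some $\lambda\in(0,\lambda_0)$.

Suppose not. Each of these moments is analytic in $\lambda$ on the disc $|1-\lambda|<1$, so all of them vanish for all $\lambda\in(0,1)$. Take $\lambda$ so close to $1$ that $2(1-\lambda)/\lambda<\min_{i\ne j}|c_i-c_j|$. Then $Z^-$ is a continuous injective function of $(j_{-k})_{k\ge1}$. By the Stone–Weierstrass theorem, polynomials in $Z^-$ are dense in $L^2(\mathcal F_0)$.

It follows that $\mathbb E[M_0Z^+]=0$. Since $\mathbb E[M_0\xi_k]=\mathbb E[M_0M_k]$ for $k\ge0$, stationarity gives

$$
0=\mathbb E[M_0Z^+]=\frac\lambda2\sum_{k\ge1}(1-\lambda)^{k-1}\,\mathbb E(M_k-M_0)^2 .
$$

Hence $M_1=M_0$ almost surely, and $M_0$ is constant by ergodicity. This contradicts the choice of $c$ and proves the claim. We fix $\nu$ and $\lambda<\lambda_0$ as in the claim.

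**The unperturbed drift.** For $u=0$, we have $\zeta_0=-xZ^-$, so $D(x,0)=mx$ for some $m$. Take $x=1$. Then $|v_0|\le2$, so $m\le2$.

The identity $\mathbb E\zeta_1^2=\mathbb E\zeta_0^2$ gives $2\mathbb E[\zeta_0v_0]=\mathbb Ev_0^2$. Substituting $\xi_0=v_0-\lambda\zeta_0$, we get

$$
m=(1-\lambda/2)\,\mathbb Ev_0^2 .
$$

If $v_0$ vanished almost surely, then $\zeta_t$ and $\xi_t$ would be constant in time. This is impossible, since the scheme is ergodic and $\xi_0$ takes at least two values. Thus $m>0$.

**Choice of $\Phi$.** Let $\dot\zeta_t=\partial_u\zeta_t$ at $u=0$. Differentiating (3) gives $\dot\zeta_0=-\sum_{k\ge1}(1-\lambda)^{k-1}\Phi'(\zeta_{-k})$. By stationarity,

$$
\partial_uD(x,0)=\mathbb E\big[\xi_0(\lambda\dot\zeta_0+\Phi'(\zeta_0))\big]=\mathbb E\big[\Phi'(-xZ^-)Z^+\big].
$$

Choose $\Phi$ with $\Phi'(\zeta)=\kappa\zeta^\nu$ on $[-4/\lambda,4/\lambda]$, where $\kappa>0$ is small enough for the bounds on $\Phi$ to hold. Since $|Z^-|\le1/\lambda$, we get $\partial_uD(x,0)\ne0$ for all $x\in(0,4]$. The implicit function theorem along the compact segment $[\frac12,3]\times\{0\}$ yields $U$. ∎

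For reshuffling, these objects are explicit.

**Lemma B.2.** *For reshuffling of two blocks, the conclusion of Lemma B.1 holds for every $\lambda\le1/2$, with $c=(1,-1)$ and*

$$
m=1+\lambda/2,\qquad r_0=\kappa\lambda/8,\qquad U(x,r)=-\frac{2r}{\kappa x},
$$

*where $\Phi$ and $\kappa\in(0,1]$ are universal.*

*Proof.* Take $\Phi'(\zeta)=\kappa\zeta$ on $[-6,6]$, and put $\lambda'=\lambda+\kappa u$. Sums of consecutive $\xi_t$ lie in $[-2,2]$. By summation by parts, the sequence

$$
-x\sum_{k\ge1}(1-\lambda')^{k-1}\xi_{t-k}
$$

is bounded by $2|x|$. For $|x|\le3$, it is therefore the bounded solution of (3). We have $\mathbb E[\xi_0\xi_{-1}]=-1/2$, and $\mathbb E[\xi_0\xi_{-k}]=0$ for $k\ge2$. Hence $D(x,u)=(1+\lambda'/2)x$, which gives the stated formulas. ∎

### B.2 Time Averages

Let $\mathcal K=[\frac12,3]\times[-\frac\lambda2,\frac\lambda2]$ and

$$
\omega(n)=\mathbb E\sup_{(x,u)\in\mathcal K}\Big|\frac1n\sum_{t=0}^{n-1}\xi_tv_t(x,u)-D(x,u)\Big| .
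$$

**Lemma B.3.** *For every scheme, $\omega(n)\to0$. For a finite-state scheme, $\omega(n)=O(n^{-1/12})$.*

*Proof.* The summands are Lipschitz on $\mathcal K$, with a deterministic constant. Up to an error $O(\delta)$, the supremum is thus a maximum over $O(\delta^{-2})$ points. The $L^1$ ergodic theorem at each of these points proves the first claim.

Now let the scheme be finite-state, and fix $(x,u)\in\mathcal K$. Recompute $\xi_tv_t$ by starting (3) from zero at time $t-k$. This changes it by $O((1-\lambda/2)^k)$. After centering, the result is a bounded function $\psi_t$ of $(X_{t-k},\dots,X_t)$. By the Markov property,

$$
\mathbb E[\psi_t\mid X_{t'},\,t'\le t-k]=\varphi(X_{t-k})
$$

for a bounded centered function $\varphi$. We bound the two resulting sums.

- The terms $\psi_t-\varphi(X_{t-k})$ are orthogonal when their indices differ by at least $k$. A sum of $n$ consecutive terms therefore has second moment $O(kn)$.
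- Let $Q$ be the transition matrix. By irreducibility, $\varphi=\hat\varphi-Q\hat\varphi$ with $\|\hat\varphi\|_\infty=O(1)$. The sum of the $\varphi(X_{t-k})$ is thus a martingale with bounded increments, plus $O(1)$. Its second moment is $O(n)$.

With $k=\lceil\sqrt n\rceil$, the expected error at each point is $O(n^{-1/4})$, uniformly on $\mathcal K$. Taking $\delta=n^{-1/12}$ proves the second claim. ∎

## C Proof of Lower Bounds

For Theorem 4.1, we apply Lemma B.1 with $\lambda_0=\rho/(3p)$. For Theorem 4.3, we carry out the construction with two blocks, using Lemma B.2 with $\lambda=\rho/6$.

### C.1 Construction

**Modes.** Let $N$ be a power of four, let $G\ge0$ be an integer, and set $L=(G+1)N$. Let $H_0,\dots,H_G$ be distinct rows of a Hadamard matrix whose order is the least power of two that is at least $G+1$. Let $H'_1,\dots,H'_N$ be the rows of the $N\times N$ Kronecker power of $\mathbf 1\mathbf 1^\top-2I_4$. They are orthogonal sign vectors, and their sum is $\sqrt N\,\mathbf 1$.

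The vectors $H_g\otimes H_k'$ lie in $\mathbb R^d$ for some $d\le2L$. Define

$$
a_{gN+k}=d^{-1/2}H_g\otimes H'_k,\qquad b_g=N^{-1/2}\sum_{k=1}^Na_{gN+k}=d^{-1/2}H_g\otimes\mathbf 1 .
$$

The $a_l$ are orthonormal, and all entries of $a_l$ and $b_g$ equal $\pm d^{-1/2}$. For $1\le k\le N$, we say that mode $l=gN+k$ belongs to *generation* $g$. Set

$$
\mu_l=64^{-l},\qquad\eta_l=2^g\mu_l,\qquad A=\sum_{l=1}^L\mu_la_la_l^\top,\qquad S=64^L .
$$

Note that $\|A\|\le1$ and $\eta_l\le1$.

**Gates.** Fix three $C^\infty$ functions with values in $[0,1]$:

- $\chi$ is nonzero and supported in $[1,2]$;
- $\chi_0$ equals $1$ on $[0,\frac1{16}]$ and $0$ on $[\frac14,\infty)$;
- $\chi_1$ equals $1$ on $[\frac34,\frac94]$ and has compact support in $(\frac12,3)$.

Let $\bar\chi=\int_1^2\chi(x)\,dx/x$ and $\theta=8/(\bar\chi\sqrt N)$. For $F\in\mathbb R^d$, put

$$
\Gamma_l(F)=\chi\Big(\frac{\langle a_l,F\rangle}{\eta_l}\Big)\,\chi_0\Big(\frac{\|F-\langle a_l,F\rangle a_l\|^2}{\eta_l^2}\Big).
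$$

On the support of $\Gamma_l$, the coefficient of $F$ on $a_l$ strictly exceeds its coefficient on any other mode. These supports are therefore disjoint. They are compact and do not contain $0$.

**Perturbation.** Assume $m\theta\le r_0$ and $\theta\le1$. For $\sigma=\pm1$ and $r\in[0,1]$, define

$$
\Psi_\sigma(x,\zeta,r)=U\big(x,\sigma m\theta\,r\,\chi_1(x)\big)\,\Phi(\zeta),
$$

extended by zero for $x\notin[\frac12,3]$. This function is $C^\infty$ because $U(x,0)=0$.

For a mode $l$ of generation $g<G$ and $i\in[d]$, let $h_{l,i}=\eta_la_{l,i}$ and $\sigma_{l,i}=b_{g+1,i}/a_{l,i}\in\{\pm1\}$. With $l$ ranging over these modes, define

$$
P(F,\zeta)=\sum_l\sum_{i=1}^dh_{l,i}^2\,\Psi_{\sigma_{l,i}}\Big(\frac{F_i}{h_{l,i}},\frac{\zeta_i}{h_{l,i}},\Gamma_l(F)\Big),
$$

$$
B_i(F)=\sum_l\sigma_{l,i}h_{l,i}\,\Gamma_l(F)\,\chi_1\Big(\frac{F_i}{h_{l,i}}\Big).
$$

**Lemma C.1.** *The Hessian of $P$ has operator norm at most $C_0\theta$, the gradient of $P$ has norm at most $C_0$, and $B$ is $C_0$-Lipschitz. Here $C_0\ge1$ depends only on the three cutoffs and on bounds for $U$ and its derivatives. In particular, it does not depend on $N$ or $G$.*

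*Proof.* In this proof, $C$ denotes constants with the same dependence as $C_0$. Near any point, at most one index $l$ contributes, and we omit it. We have

$$
\|\nabla\Gamma\|\le C/\eta,\qquad \|\nabla^2\Gamma\|\le C/\eta^2,\qquad \sum_ih_i^2=\eta^2 .
$$

Since $U(\cdot,0)=0$, the derivatives of $\Psi_\sigma$ of order at most two are bounded by $C\theta$. The second derivative of $P$ in a direction $(F',\zeta')$ is therefore bounded in absolute value by

$$
C\theta\sum_i\Big(F_i'^2+\zeta_i'^2+\frac{h_i^2}{\eta^2}\|F'\|^2\Big)\le2C\theta\big(\|F'\|^2+\|\zeta'\|^2\big).
$$

In the same way, $\|\nabla P\|\le C\theta\eta$. The derivative of $B_i$ in the direction $F'$ is bounded by $C(|h_i|\,\|F'\|/\eta+|F_i'|)$. Squaring and summing over $i$ proves the last claim. ∎

We now fix $N$ as the least power of four for which

$$
m\theta\le r_0\qquad\text{and}\qquad C_0\theta\le\varepsilon\lambda. \tag{4}
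$$

In particular, $\theta B$ is $\frac12$-Lipschitz. From here on, $C$ denotes constants that may depend on the scheme, its conditioning, $\rho$ and $\varepsilon$, but not on $G$ or $T$.

**The function.** Let $\tau=S/(mT)$, and assume

$$
\tau\le\min(\lambda,\,1/5,\,d^{-1/2}). \tag{5}
$$

With $y=\sum_jc_jw_j$ and $z=\sum_jw_j$, define

$$
f(w)=\frac\lambda2\|z\|^2+\frac\tau2\|y\|_A^2+\tau^2P(Ay,z/\tau). \tag{6}
$$

By Lemma C.1 and (4), the second derivative of the last term in a direction $(y',z')$ is bounded in absolute value by

$$
C_0\theta\big(\tau^2\|Ay'\|^2+\|z'\|^2\big)\le\varepsilon\big(\tau\|y'\|_A^2+\lambda\|z'\|^2\big).
$$

Hence $f$ is $\varepsilon$-nearly quadratic and convex. Its smoothness constant is at most $\frac32p(\lambda+\tau)\le\rho$.

Since $P$ vanishes near $F=0$, the point $w^*=0$ is a minimizer and $f^*=0$. Moreover, $f$ lies within a factor $1\pm\varepsilon$ of its quadratic part.

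We start from $z=0$ and $y=y_0:=4\sum_{l\le N}a_l$. To do so, take $w_1^0=-w_2^0=y_0/(c_1-c_2)$, with all other blocks zero. The norm $R=\|w^0\|$ does not depend on $G$ or $T$.

### C.2 The Averaged Flow

**Lemma C.2.** *The solution of*

$$
\bar y'(s)=-A\bar y(s)+\theta B(A\bar y(s)),\qquad\bar y(0)=y_0, \tag{7}
$$

*satisfies $\|A\bar y(s)\|\le1$ for all $s\ge0$, and $\|\bar y(S)\|_A\ge2^G/\sqrt S$.*

*Proof.* We write down a candidate $\bar y=\sum_lY_la_l$ and check that it solves (7).

**The candidate.** In generation $0$, set $k_l=4$ and $Y_l(s)=4e^{-\mu_ls}$. Suppose that the modes $l'$ of generation $g<G$ have been assigned numbers $k_{l'}\in[4\cdot2^g,5\cdot2^g]$. Define the pulses

$$
q_{l'}(s)=\eta_{l'}\,\chi\big(2^{-g}k_{l'}e^{-\mu_{l'}s}\big).
$$

The pulse $q_{l'}$ vanishes unless $\mu_{l'}s\in[\frac12,2]$, and its integral is $2^g\bar\chi$. For $l$ in generation $g+1$, with $l'$ ranging over generation $g$, set

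$$
Y_l(s)=\frac\theta{\sqrt N}\sum_{l'}\int_0^se^{-\mu_l(s-s')}q_{l'}(s')\,ds',\qquad k_l=\frac\theta{\sqrt N}\sum_{l'}\int_0^\infty e^{\mu_ls'}q_{l'}(s')\,ds'.
$$

On the support of $q_{l'}$, we have $1\le e^{\mu_ls'}\le e^{1/32}\le5/4$. Since $\theta\sqrt N\bar\chi=8$, this gives $k_l\in[4\cdot2^{g+1},5\cdot2^{g+1}]$, and the induction continues.

For $l$ in generation $g$, the definitions give

$$
0\le Y_l(s)\le k_le^{-\mu_ls}, \tag{8}
$$

with equality on the right if $g=0$ or $s\ge2/\mu_{gN}$.

Let $F(s)=A\bar y(s)$. It remains to show that, for each mode $l$ of generation $g<G$, the $l$-th term of $B(F(s))$ equals $q_l(s)\,b_{g+1}$.

**When $q_l(s)\neq0$.** Then $\mu_ls\ge\frac12$, so equality holds in (8). The first factor of $\Gamma_l$ is thus $q_l(s)/\eta_l$, and $\mu_lY_l(s)/\eta_l\in[1,2]$. By (8), the other modes satisfy

$$
\sum_{l'\ne l}\mu_{l'}Y_{l'}(s)\le5\eta_l\sum_{n\ge1}\big(32^{-n}+64^ne^{-64^n/2}\big)\le\frac{\eta_l}4 .
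$$

The second factor of $\Gamma_l$ therefore equals $1$. All modes have entries of the same magnitude, so the same estimate gives $F_i/h_{l,i}\in[\frac34,\frac94]$ for every $i$. Every factor $\chi_1$ then equals $1$, and the $l$-th term is $q_l(s)\,b_{g+1}$.

**When $q_l(s)=0$.** If equality holds in (8), or if $Y_l(s)=0$, the first factor of $\Gamma_l$ vanishes. Otherwise, $g\ge1$ and

$$
\frac1{2\mu_{(g-1)N+1}}\le s<\frac2{\mu_{gN}} .
$$

In this range, equality holds in (8) for mode $gN$, which belongs to generation $g-1$. Hence

$$
\mu_{gN}Y_{gN}(s)\ge2e^{-2}\,2^g\mu_{gN}\ge128e^{-2}\eta_l>\eta_l,
$$

and the second factor of $\Gamma_l$ vanishes.

The candidate therefore solves (7). By (8), $\|A\bar y\|\le5\sum_l\eta_l\le1$. Finally, $Y_L(S)=k_L/e\ge2^G$, which gives $\|\bar y(S)\|_A^2\ge\mu_L4^G=4^G/S$. ∎

### C.3 Coordinate Descent Follows the Flow

*Cell $i$* consists of the $i$-th entries of all blocks. We treat two settings together.

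- **Blocks.** We run $T$ iterations of the scheme on (6). Each iteration updates every cell once.
- **Scalar coordinates.** We take (6) with two blocks, regard its $2d$ entries as separate coordinates, and run $K=T/2$ epochs of reshuffling. Each epoch updates every cell twice.

Let $y_{i,t}$ and $\zeta_{i,t}$ be the values of $y_i$ and $z_i/\tau$ after $t$ updates of cell $i$. Let $\xi_{i,t}$ be the coefficient $c_j$ of the entry changed by the next update of that cell. Write $y_t=(y_{i,t})_i$ and $F_t=Ay_t$.

In both settings, $y_T$ is the final value of $y$. Also, each sequence $(\xi_{i,t})_t$, extended to negative times, has the law of $(\xi_t)$ conditioned on a fixed event of positive probability. In the scalar setting, this holds because a uniform permutation induces a uniform order on each pair.

**Lemma C.3.** *Under (5), in both settings and for every integer $n\ge1$,*

$$
\mathbb E\|y_T-\bar y(S)\|_A\le Cd^{3/2}S^2\Big(\frac1n+\tau n+\omega(n)\Big).
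$$

*Proof.* **Step 1: a priori bounds.** Differentiating (6), an update of cell $i$ reads

$$
\zeta_{i,t+1}=\zeta_{i,t}-v_{i,t},\qquad y_{i,t+1}=y_{i,t}-\tau\xi_{i,t}v_{i,t},
$$

$$
v_{i,t}=\lambda\zeta_{i,t}+\partial_{\zeta_i}P(F,\zeta)+\xi_{i,t}\big(F+\tau A\nabla_FP(F,\zeta)\big)_i , \tag{9}
$$

where $F=Ay$ and $\zeta=z/\tau$ are evaluated at the current iterate.

Since $f$ is nonincreasing along the run, every iterate satisfies

$$
\|F\|^2\le\|y\|_A^2\le3\|y_0\|_A^2\le1 .
$$

By Lemma C.1, $|\zeta_{i,t+1}|\le(1-\lambda)|\zeta_{i,t}|+C$. Hence $|\zeta_{i,t}|\le C$ and $|v_{i,t}|\le C$, and each update moves $y_i$ by at most $C\tau$.

The update counts of two cells never differ by more than two. So the vector $F$ in (9) is within $C\sqrt d\,\tau$ of $F_t$, and so is $F_{t+1}$. By (5), $\|F_t\|\le C$.

**Step 2: freezing $F$.** Define $V(F)=m(F-\theta B(F))$. For fixed $F$, the derivative $\partial_{\zeta_i}P$ depends on $\zeta$ only through $\zeta_i$. Consider the recursion for $\zeta_{i,t}$ with $F$ fixed and the term $\tau A\nabla_FP$ removed. It is the recursion (3) rescaled by a factor $h$, with parameters $(x,u)\in\mathcal K$ given as follows.

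- If $\Gamma_l(F)\ne0$ and $F_i/h_{l,i}\in[\frac12,3]$ for some index $l$ occurring in $P$, take $h=h_{l,i}$, $x=F_i/h$ and $u=U\big(x,\sigma_{l,i}m\theta\,\Gamma_l(F)\chi_1(x)\big)$.
- Otherwise, take $h=F_i$ and $(x,u)=(1,0)$.

In both cases, the identities of Lemma B.1 give $hD(x,u)=V_i(F)$.

Split time into windows of length $n$. On a window starting at $t_0$, freeze $F=F_{t_0}$, so that $|h|\le C$. By Step 1 and Lemma C.1, this changes the right side of (9), and the value $V_i(F_t)$, by at most $C\sqrt d\,\tau n$. Since (3) is contracting,

$$
|v_{i,t}-h\,v_t(x,u)|\le C(1-\lambda/2)^{t-t_0}+C\sqrt d\,\tau n
$$

on the window, where $v_t(x,u)$ is driven by $(\xi_{i,t})_t$. Consequently,

$$
\mathbb E\Big|\sum_{t=t_0}^{t_0+n-1}\big(\xi_{i,t}v_{i,t}-V_i(F_t)\big)\Big|\le C\big(1+\sqrt d\,\tau n^2+n\,\omega(n)\big).
$$

Here the supremum in the definition of $\omega$ accounts for the randomness of $(x,u)$, and the conditioning costs a constant factor. An incomplete window contributes at most $Cn$.

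Define the cumulative error $E_t\in\mathbb R^d$ by

$$
E_{i,t}=\tau\sum_{t'<t}\big(\xi_{i,t'}v_{i,t'}-V_i(F_{t'})\big).
$$

Summing over windows and over $i$, and using $\tau T=S/m$, we obtain

$$
\mathbb E\max_{t\le T}\|E_t\|\le Cd^{3/2}S\Big(\frac1n+\tau n+\omega(n)\Big). \tag{10}
$$

**Step 3: stability.** Let $\mathcal T(y)=y-\tau V(Ay)$. Since $\theta B$ is $\frac12$-Lipschitz, $V$ is $\frac m2$-strongly monotone and $\frac{3m}2$-Lipschitz. As $\|A\|\le1$ and $\tau m\le2/5$,

$$
\|\mathcal T(y)-\mathcal T(y')\|_A^2\le\|y-y'\|_A^2-\tau m\big(1-\tfrac94\tau m\big)\|A(y-y')\|^2\le\|y-y'\|_A^2 .
$$

By the definition of $E_t$,

$$
y_{t+1}+E_{t+1}=y_t+E_t-\tau V(Ay_t).
$$

This is within $C\tau\|E_t\|$ of $\mathcal T(y_t+E_t)$.

By Lemma C.2 and (7), $\|\bar y''\|\le C$. Hence $\bar y(m\tau(t+1))$ is within $C\tau^2$ of $\mathcal T(\bar y(m\tau t))$. Summing these errors over $t<T$ gives

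$$
\|y_T-\bar y(S)\|_A\le CS\big(\tau+\max_{t\le T}\|E_t\|\big).
$$

The lemma now follows from (10). ∎

### C.4 Proof of Theorem 4.1

Let $\delta_T=T^{-1/2}+\omega(\lceil\sqrt T\rceil)$. By Lemma B.3, $\delta_T\to0$. For large $T$, let $G$ be the largest integer such that

$$
S=64^{(G+1)N}\le\delta_T^{-1/8}.
$$

Then $S\le T^{1/16}$ and $d\le2L\le(\log T)/32$, so (5) holds for large $T$. By maximality of $G$,

$$
4^{G+2}>\delta_T^{-1/(24N)}. \tag{11}
$$

Apply Lemma C.3 with $n=\lceil\sqrt T\rceil$. Since $d\le2L\le S^{1/3}$, we get

$$
\mathbb E\|y_T-\bar y(S)\|_A\le CS^{7/2}\delta_T .
$$

By Markov's inequality, $\|y_T-\bar y(S)\|_A\le1/(2\sqrt S)$, except with probability at most $CS^4\delta_T\le C\delta_T^{1/2}$. On that event, Lemma C.2 gives $\|y_T\|_A\ge2^{G-1}/\sqrt S$. Therefore

$$
f(w^T)-f^*\ge\frac\tau4\|y_T\|_A^2\ge\frac{4^G}{16mT}\ge\frac{4^G}{32T}.
$$

Finally, replace $f$ with $f(R\,\cdot)/R^2$ and $w^0$ with $w^0/R$. This preserves the Hessian bounds, rescales the iterates, and makes the initial distance equal to one. The theorem holds with $\Lambda_T=4^G/(32R^2)$, which tends to infinity by (11).

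For a finite-state scheme, $\delta_T=O(T^{-1/24})$ by Lemma B.3. Then (11) gives

$$
\Lambda_T\ge C^{-1}T^{1/(576N)}, \tag{12}
$$

so $\alpha=1/(600N)$ works for large $T$. ∎

### C.5 Proof of Theorem 4.3

Take $\varepsilon=1/2$. With the functions of Lemma B.2, the constant $C_0$ is universal and $r_0=\kappa\rho/48$. Condition (4) thus holds once $\theta$ is below a universal multiple of $\rho$. Hence $N\le C_1/\rho^2$ for a universal constant $C_1$.

The argument of Section C.4 applies unchanged in the scalar setting, with $T=2K$. It uses $2d\le\log K\le p$ coordinates. We extend $f$ to $\mathbb R^p$ by letting it ignore the remaining coordinates, which start at zero. A uniform permutation of all $p$ coordinates induces a uniform permutation of the $2d$ active ones.

For $K\ge K_0(\rho)$, the failure probability is at most $1/4$. Outside the failure event, (12) gives

$$
f(w^{pK})-f^*\ge\frac{\Lambda_{2K}}{2K}\ge\frac{K^{1/(600N)}}K .
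$$

This proves the theorem with $\alpha_0=1/(600C_1)$. ∎
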